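# THE ALTERNATIVE THEOREM FOR TANGENT CONES AND THE DIMENSION OF THE SET WHERE FRITZ JOHN MULTIPLIERS FAIL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbb R^m$, $m\ge2$, be ordered by a closed convex cone $P\neq\mathbb R^m$ with nonempty interior. When a Hadamard directionally differentiable mapping is minimized over a subset $K$ of a separable normed space, the Fritz John condition written with the contingent cone may fail at a local weakly efficient solution. We study the set of objective values at such solutions. It always has $(m-1)$-dimensional measure zero. If $K$ is derivable, we show that its Hausdorff dimension is at most $\gamma_{m-1}$, where $\gamma_k$ is the growth exponent of an extremal problem in $\mathbb Z^k$. For pointed $P$ this bound is attained, with complementarity constraints and objectives of any prescribed finite smoothness. We prove that
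$$k-\tfrac1k\le\gamma_k\le k-k^{-150}.$$
Thus, for derivable sets and pointed cones, the exceptional set is countable when $m=2$, while for $m\ge3$ its largest possible dimension lies strictly between $m-2$ and $m-1$. Applications concern higher-order optimality conditions with a single multiplier, and marginal prices for nonconvex production sets.

**Key Words.** Theorem of the alternative, weakly efficient solution, Fritz John condition, Dini derivative, Hausdorff dimension, entropy.

## 1 Introduction and statement of the problem

Let $P\ne\mathbb R^m$ be a closed convex cone in $\mathbb R^m$ with nonempty interior, and let $P^*$ be its positive polar. A theorem of the alternative for a set $A\subseteq\mathbb R^m$ amounts to the implication
$$A\cap(-\operatorname{int}P)=\emptyset\ \Longrightarrow\ \operatorname{co}(A)\cap(-\operatorname{int}P)=\emptyset. \tag{1}$$
Its conclusion means that some $p\in P^*\setminus\{0\}$ is nonnegative on $A$. Flores-Bazán, Hadjisavvas and Vera [8] characterized this conclusion by the pointedness of $\operatorname{cone}(A+\operatorname{int}P)$. They also showed that, for pointed $P$, it is equivalent to a convexity condition only in dimension at most two.

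One of their applications concerns the minimization of a mapping $F$ over a set $K$. At a local weakly efficient solution $\bar x$, the image of the contingent cone $T(K;\bar x)$ under the directional derivative $dF(\bar x;\cdot)$ satisfies the premise of (1). The conclusion is then the Fritz John condition
$$\exists\,p\in P^*\setminus\{0\}:\qquad\langle p,dF(\bar x;v)\rangle\ge0\quad\forall\,v\in T(K;\bar x). \tag{2}$$
With one criterion, (2) always holds. Wang and Yang [19] noticed that it can fail with two, a fact known as the gap between multiobjective and scalar optimization. For instance, it fails at the origin if $P=\mathbb R^2_+$, $F$ is the identity, and $K$ consists of the rays through $(1,-2)$ and $(-2,1)$.

The results of [8] decide whether there is a gap at a given point. Here we ask how many efficient values can have a gap when no convexity is assumed.

The efficient values lie on countably many Lipschitz hypersurfaces, and those with a gap have $(m-1)$-dimensional measure zero. This is a short consequence of Rademacher's theorem, and it is implicit in the classical theory of contingents [17, Chapter IX]. For arbitrary closed sets the dimension can nevertheless be $m-1$.

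Our main results concern *derivable* sets, those whose contingent and adjacent cones coincide. Semialgebraic sets and finite unions of closed convex sets are examples. Since the gap in the example above occurs at a corner, one might expect the exceptional values to have dimension at most $m-2$. This is true for $m=2$ and false for $m\geq 3$. For pointed $P$ and separable decision spaces, the largest possible dimension is exactly a combinatorial exponent $\gamma_{m-1}$ (Theorems 3.4 and 4.2), and
$$m-1-\frac1{m-1}\ \le\ \gamma_{m-1}\ \le\ m-1-(m-1)^{-150}. \tag{3}$$
The upper bound does not depend on the number of variables, on Lipschitz constants, or on the size of the gap. We do not determine the numerical value of $\gamma_k$ for $k\ge2$, and we do not treat cones with empty interior.

Earlier generic optimality conditions are of a different kind. Those of Spingarn and Rockafellar [18] rest on Sard's theorem and need smoothness that grows with the number of variables. Those of [6] are for semialgebraic data. The use of differential properties of a value function to obtain multipliers goes back at least to Clarke [4] and Rockafellar [16]. Almost everywhere differentiability then gives exceptional sets of measure zero, but no smaller dimension.

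The analytic statement behind (3), Theorem 3.2, extends a theorem of G. C. Young [21] on Dini derivatives to Lipschitz functions of several variables. Related exceptional sets are known to be $\sigma$-porous [15], but $\sigma$-porous sets can have full dimension. The closest combinatorial result I know is the power saving of Gowers and Long [11] for 2-increasing sequences of triples, which concerns a different configuration. The idea of testing an extremizer of an entropy functional against its conditional distributions is borrowed from [10].

Section 2 contains the definitions and the lower bound in (3). Section 3 proves the upper bound and the alternative theorem. Section 4 shows that the dimension bounds are attained, and Section 5 gives two applications.

## 2 Notation and preliminary results

Throughout, $m\ge2$, $k=m-1$, and $P$ is as in the introduction. We write $\mathcal H^k$ for Hausdorff measure and $\dim$ for Hausdorff dimension. We use the following facts from [7]:

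- The dimension of a countable union is the supremum of the dimensions.
- Lipschitz maps do not increase dimension.
- Hausdorff dimension is at most upper box dimension.
- A self-similar set made of $n$ disjoint copies of itself with ratio $\rho$ has dimension $\log n/\log(1/\rho)$.

For a subset $K$ of a normed space and $x\in K$, the *contingent* and *adjacent* cones are
$$T(K;x)=\Big\{v:\liminf_{t\downarrow0}\frac{\operatorname{dist}(x+tv,K)}t=0\Big\},\qquad T^\flat(K;x)=\Big\{v:\lim_{t\downarrow0}\frac{\operatorname{dist}(x+tv,K)}t=0\Big\}.$$
The set $K$ is *derivable* if they coincide at each of its points.

The Hadamard directional derivative $dF(x;v)$ is the limit of $(F(x+tv')-F(x))/t$ as $t\downarrow0$ and $v'\to v$. A point $\bar x\in K$ is a *local weakly efficient solution* if $(F(K\cap O)-F(\bar x))\cap(-\operatorname{int}P)=\emptyset$ for some neighborhood $O$ of $\bar x$.

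For a Lipschitz function $\varphi:\mathbb R^k\to\mathbb R$, the upper Dini derivative
$$\varphi^+(z;v)=\limsup_{t\downarrow0}\frac{\varphi(z+tv)-\varphi(z)}t$$
is Lipschitz and positively homogeneous in $v$.

Given $A\subseteq\mathbb R^m$, put
$$\hat A=\overline{A+P},\qquad W(A)=\{y\in\hat A:(A-y)\cap(-\operatorname{int}P)=\emptyset\}.$$
We choose linear coordinates $y=(z,t)\in\mathbb R^k\times\mathbb R$ in which $e=(0,1)\in\operatorname{int}P$.

**Proposition 2.1** *If $W(A)\ne\emptyset$, then $\hat A$ is the epigraph of a Lipschitz function $\varphi:\mathbb R^k\to\mathbb R$, and $W(A)$ lies on its graph. Moreover, $T(\hat A;y)\cap(-\operatorname{int}P)=\emptyset$ for every $y\in W(A)$.*

**Proof.** Let $\varphi(z)=\inf\{t:(z,t)\in\hat A\}$, and choose $\lambda$ with $(z,\lambda|z|)\in P$ for all $z$. Since $\hat A+P=\hat A$, we have $\varphi<+\infty$ and $\varphi(z')\le\varphi(z)+\lambda|z'-z|$.

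If $y=(z,t)\in W(A)$, the open set $y-\operatorname{int}P$ misses $A+P$, hence also $\hat A$. This gives the last assertion and shows that $\varphi(z)=t$. Therefore $\varphi$ is finite and Lipschitz, and the closed set $\hat A$ is its epigraph. $\square$

Let $v_1,\dots,v_k$ be the standard basis of $\mathbb Z^k$, and let $v_0=-(v_1+\dots+v_k)$.

**Definition 2.2** A function $\tau:S\to\mathbb R$ on a set $S\subseteq\mathbb Z^k$ is *increasing* if
$$x,x'\in S,\quad x'=x+sv_i,\quad s>0,\quad 0\le i\le k\qquad\Longrightarrow\qquad\tau(x')>\tau(x).$$
An *array of order $N$* is a set $S\subseteq\{0,\dots,N-1\}^k$ together with an increasing function $\tau:S\to\{0,\dots,N-1\}$. We denote by $a_k(N)$ the largest possible size of $S$, and put
$$\gamma_k=\limsup_{N\to\infty}\frac{\log a_k(N)}{\log N}.$$

For $k=1$ we have $v_0=-v_1$, so $a_1(N)=1$ and $\gamma_1=0$.

**Proposition 2.3** *For every $k\geq1$, $\gamma_k\ge k-1/k$.*

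**Proof.** Let $k\ge2$, let $B$ be a positive multiple of $k!$, and put $\alpha_i=1+(i+1)B$ for $0\le i\le k$. These numbers are pairwise coprime. Indeed, a prime dividing $\alpha_i$ and $\alpha_j$ would divide $(i-j)B$, hence $B$, which is impossible. Consider
$$x(n)=\sum_{i=0}^kn_i\alpha_iv_i,\qquad n\in\{0,\dots,B^{k-1}-1\}^{k+1}.$$

Suppose that $x(n')-x(n)=sv_j$ with $s\in\mathbb R$. Every linear relation among the $v_i$ has equal coefficients, so the integers $(n_i'-n_i)\alpha_i$, $i\ne j$, coincide. For $i\neq j$, the integer $n_i'-n_i$ is therefore divisible by $\prod_{l\ne i,j}\alpha_l>B^{k-1}$, and so it vanishes. It follows that $s=(n'_j-n_j)\alpha_j$.

Thus $n\mapsto x(n)$ is injective and $\tau(x(n))=\sum_in_i$ is increasing. After a translation we obtain an array of order $2(k+2)B^k$ with $B^{k^2-1}$ points. Now let $B\to\infty$. $\square$

We write $H$ for Shannon entropy, $h$ for differential entropy and $I$ for mutual information, all with natural logarithms. Their basic properties are in [5]. We also need the Gibbs variational inequality for relative entropy,
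$$\mathrm{KL}(\mu\|\nu)\ge\int f\,d\mu-\log\int e^f\,d\nu\qquad(f\text{ bounded}).$$
Taking $f=\lambda\mathbf 1_B$ with $\lambda\ge0$ gives
$$\mathrm{KL}(\mu\|\nu)\ge\lambda\,\mu(B)-e^\lambda\nu(B). \tag{4}$$

## 3 The alternative theorem outside a set of small dimension

An array cannot contain all of the points $x,\ x+sv_1,\ \dots,\ x+s(v_1+\dots+v_k)$ with $s>0$, because a further step $sv_0$ returns to $x$. The multidimensional Szemerédi theorem [9] therefore gives $a_k(N)=o(N^k)$. For $k\ge2$, however, Behrend's construction [2] shows that excluding these configurations cannot save a power of $N$. The next theorem obtains such a saving from the ordering.

**Theorem 3.1** *For every $k\ge1$ there is a constant $C_k$ such that every set $S\subseteq\{0,\dots,N-1\}^k$ admitting an increasing function satisfies*
$$|S|\le C_kN^{\,k-k^{-150}}.$$
*In particular, $\gamma_k\le k-k^{-150}$.*

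**Proof.** Let $k\ge2$ and $S\ne\emptyset$. After a small perturbation, the increasing function $\tau$ is injective.

In this proof, $\mathbb R^k$ carries the inner product for which $|v_i|=1$ and $\langle v_i,v_j\rangle=-1/k$ for $i\neq j$. Unless stated otherwise, sums over $i$ run from $0$ to $k$. We have
$$\sum_i\langle x,v_i\rangle^2=\frac{k+1}k|x|^2, \tag{5}$$
and any $k$ of the $v_i$ have Gram determinant $(1+1/k)^{k-1}/k\ge1/k$. Put
$$\varepsilon=k^{-140},\qquad M=k^{31},\qquad\kappa=\frac k2+1-\varepsilon.$$

For a random point $U$ of $S$, let $L_i$ be the line $U+\mathbb Rv_i$ and let $V(U)=\mathbb E|U-\mathbb EU|^2$. Define
$$D(U)=\sum_iH(U\mid L_i)-\frac12H(U)-\frac\kappa2\log\big(1+V(U)\big).$$
Fix $V_0>0$, depending only on $k$, such that
$$\frac\kappa{1+V}\le\varepsilon\quad\text{and}\quad\frac\kappa2\log\frac{1+V}{1+V/M^2}\ge\kappa\log M-\varepsilon\qquad\forall\,V>V_0. \tag{6}$$

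The functional $D$ is continuous on the simplex of distributions on $S$. Let $U$ maximize it, and write $V=V(U)$. We claim that $V\le V_0$. Steps 1–4 derive a contradiction from $V>V_0$. In those steps we translate $S$ so that $\mathbb EU=0$, and we put $s_i=\langle U,v_i\rangle$.

*Step 1: consequences of maximality.* Let $\xi$ be any random variable jointly distributed with $U$. The value of $D$ at the conditional distribution of $U$ given $\xi$ is at most $D(U)$. Averaging over $\xi$ and using the concavity of the logarithm, we get
$$\sum_iI(\xi;U\mid L_i)-\frac12I(\xi;U)\ \ge\ \frac\kappa2\log\frac{1+V}{1+\mathbb E|U-\mathbb E(U\mid\xi)|^2}. \tag{7}$$

Let $f=f(U)$ have mean zero. For small $t$, let $\xi=\pm1$ with conditional probabilities $(1\pm tf)/2$ given $U$. Then
$$I(\xi;U)=\frac{t^2}2\operatorname{Var}f+O(t^4),\qquad I(\xi;U\mid L_i)=\frac{t^2}2\,\mathbb E\operatorname{Var}(f\mid L_i)+O(t^4),$$
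and $\mathbb E|U-\mathbb E(U\mid\xi)|^2=V-t^2|\mathbb E(fU)|^2$. Dividing (7) by $t^2/2$ and letting $t\to0$ gives
$$\sum_i\mathbb E\operatorname{Var}(f\mid L_i)\ \ge\ \frac12\operatorname{Var}f+\kappa\,\frac{|\mathbb E(fU)|^2}{1+V}. \tag{8}$$
Adding a constant to $f$ changes neither side, so (8) holds for every $f$.

*Step 2: the distribution is spread out along the lines.* Define $b>0$ by $V=k(M^2-1)b^2$. We show that
$$\sum_i\mathbb P\big(|s_i-r_i|\le b\big)\le\frac19\qquad\text{whenever each }r_i\text{ is a function of }L_i. \tag{9}$$

Let $\Gamma$ be a standard Gaussian vector independent of $U$. Put $\Gamma_i=\langle\Gamma,v_i\rangle$ and $\xi=U+b\Gamma$. Given $L_i$, the component $\xi^{\perp i}$ of $\xi$ orthogonal to $v_i$ is independent of $(U,\Gamma_i)$. Hence
$$I_i:=I(\xi;U\mid L_i)=h(s_i+b\Gamma_i\mid L_i)-\tfrac12\log(2\pi eb^2).$$

Fix $j$ and write $\xi=\sum_{i\ne j}\eta_iv_i$. The coordinates $\eta_l$, $l\ne i$, determine $\xi^{\perp i}$ and are determined by it. Also, $\eta_i-\langle\xi,v_i\rangle$ is a function of them. Since conditioning reduces entropy,
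$$h(\eta_i\mid\eta_l,\ l\ne i)=h(s_i+b\Gamma_i\mid\xi^{\perp i})\ge h(s_i+b\Gamma_i\mid \xi^{\perp i},L_i)=h(s_i+b\Gamma_i\mid L_i).$$
The chain rule and the bound on the Gram determinant now give
$$I(\xi;U)=h(\xi)-\frac k2\log(2\pi eb^2)\ge\sum_{i\ne j}I_i-\frac12\log k. \tag{10}$$

Let $\nu$ be the normal distribution with mean $0$ and variance $M^2b^2$. Let $\delta_i\geq0$ be the expected relative entropy, with respect to $\nu$, of the conditional distribution of $s_i+b\Gamma_i$ given $L_i$. Direct computation yields
$$\delta_i=\log M-I_i+\frac{\mathbb Es_i^2-(M^2-1)b^2}{2M^2b^2}.$$
By (5), the last terms sum to zero. Therefore
$$\Delta:=\sum_i\delta_i=(k+1)\log M-\sum_iI_i.$$
Averaging (10) over $j$ and using $\Delta\ge0$, we obtain $I(\xi;U)\ge k\log M-\Delta-\frac12\log k$. Moreover,
$$\mathbb E|U-\mathbb E(U\mid\xi)|^2\le\mathbb E|U-(1-M^{-2})\xi|^2=V/M^2.$$
Inserting these estimates in (7) and using (6), we find
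$$\Big(\frac k2+1\Big)\log M-\frac\Delta2+\frac14\log k\ \ge\ \kappa\log M-\varepsilon.$$
Thus $\Delta\le\frac12\log k+2\varepsilon(1+\log M)\le\log k$.

Now apply (4), conditionally on $L_i$, with $B=[r_i-2b,r_i+2b]$ and $\lambda=27\log k$. We have $\nu(B)\le2/M$. Since $\mathbb P(|\Gamma_i|\le1)>2/3$, we also have
$$\mathbb P(s_i+b\Gamma_i\in B)\ge\tfrac23\,\mathbb P(|s_i-r_i|\le b).$$
Summing over $i$ gives
$$18\log k\,\sum_i\mathbb P(|s_i-r_i|\le b)\le\Delta+2(k+1)k^{-4}\le2\log k,$$
which is (9).

*Step 3: certain linear functions have small conditional means.* Let $C$ be the covariance operator of $U$, and put $w_i=\mathbb E\operatorname{Var}(s_i\mid L_i)$. Taking $r_i=\mathbb E(s_i\mid L_i)$ in (9) shows that $w_i\ge b^2/2$.

If $x$ is a unit vector, (5) provides an index $i$ with $\langle x,v_i\rangle^2\ge1/k$. Then
$$\operatorname{Var}\langle x,U\rangle\ge\langle x,v_i\rangle^2w_i\ge\frac{b^2}{2k}.$$
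On the other hand, $\operatorname{tr}C=V\le kM^2b^2$. Hence $C$ is invertible, and the numbers $q_i=\langle C^{-1}v_i,v_i\rangle$ satisfy
$$\frac1{kM^2b^2}\le q_i\le\frac{2k}{b^2}. \tag{11}$$

Put $\ell_i=\langle C^{-1}v_i,U\rangle$. Then $\mathbb E\ell_i=0$, $\operatorname{Var}\ell_i=q_i$, and $\ell_i-q_is_i$ is a function of $L_i$. Consequently
$$\mathbb E\big[\mathbb E(\ell_i\mid L_i)^2\big]=q_i(1-q_iw_i). \tag{12}$$

Apply (8) to the $k$ coordinates of $C^{-1/2}U$ in an orthonormal basis, and add the results. This gives
$$\sum_iq_iw_i\ge\frac k2+\frac{\kappa V}{1+V}.$$
By (6), the nonnegative numbers $1-q_iw_i$ therefore have sum at most $2\varepsilon$. From (11), (12) and the Cauchy–Schwarz inequality we conclude that
$$\sum_i\mathbb E\,\big|\mathbb E(\ell_i\mid L_i)\big|\le\frac{2\sqrt{k(k+1)\varepsilon}}b\le\frac{4k\sqrt\varepsilon}b. \tag{13}$$

*Step 4: use of the increasing function.* By (9) with constant $r_i$, every point of $S$ has probability at most $1/9$. Since $\tau$ is injective, there is a threshold $\theta$ for which $g=\mathbf 1\{\tau(U)>\theta\}$ has mean in $[1/3,2/3]$. Then $\operatorname{Var}g\ge2/9$, and (8) gives
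$$\sum_i\mathbb E\operatorname{Var}(g\mid L_i)\ge\frac19. \tag{14}$$

Because $\tau$ is increasing, there are functions $r_i$ of $L_i$ such that $g=1$ exactly when $s_i>r_i$. Put $\pi_i=\mathbb E(g\mid L_i)$. The product $(g-\pi_i)(s_i-r_i)$ is nonnegative, so
$$c_i:=\mathbb E[(g-\pi_i)s_i]=\mathbb E\big[\,|g-\pi_i|\,|s_i-r_i|\,\big]\ge0.$$
Since $|g-\pi_i|\le1$ and $\mathbb E|g-\pi_i|=2\,\mathbb E\operatorname{Var}(g\mid L_i)$, inequalities (9) and (14) yield
$$\sum_ic_i\ge b\sum_i\Big(\mathbb E|g-\pi_i|-\mathbb P(|s_i-r_i|\le b)\Big)\ge\frac b9. \tag{15}$$

Finally, $\sum_iv_i=0$ implies $\sum_i\ell_i=0$. Hence
$$0=\sum_i\mathbb E(g\ell_i)=\sum_iq_ic_i+\sum_i\mathbb E\Big[\big(\pi_i-\tfrac12\big)\,\mathbb E(\ell_i\mid L_i)\Big].$$
By (11) and (15), the first sum on the right is at least $1/(9kM^2b)$. By (13), the second has absolute value at most $2k\sqrt\varepsilon/b$. Thus
$$\sqrt\varepsilon\ge\frac1{18k^2M^2}\ge k^{-69},$$
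which contradicts $\varepsilon=k^{-140}$. This proves that $V\le V_0$.

*Step 5: conclusion.* Return to the untranslated set $S$. The nonnegativity of relative entropy gives
$$H(U)\le V+\log\sum_{x\in\mathbb Z^k}e^{-|x-\mathbb EU|^2},$$
and the right side is bounded in terms of $k$ alone. The same is then true of $\max D=D(U)\le(k+1)H(U)$.

Now evaluate $D$ at the uniform distribution on $S$. At most $kN^{k-1}$ lines of each direction meet $S$, and the variance is at most $k^2N^2$. Therefore
$$\Big(k+\frac12\Big)\log|S|\le(k^2-1+\kappa)\log N+O_k(1)=\Big(k\Big(k+\frac12\Big)-\varepsilon\Big)\log N+O_k(1).$$
Since $\varepsilon/(k+\frac12)\ge k^{-150}$, the theorem follows. $\square$

No attempt was made to optimize the exponent $150$.

Young [21] proved that, outside a countable set, the lower derivate of a function of one variable on either side does not exceed its upper derivate on the other side. For a Lipschitz function, this implies that $\varphi^+(z;\cdot)$ has a linear minorant. In several variables the countable set is replaced as follows.

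**Theorem 3.2** *Let $\varphi:\mathbb R^k\to\mathbb R$ be Lipschitz, and let $Z(\varphi)$ be the set of points $z$ at which $\varphi^+(z;\cdot)$ has no linear minorant. Then $\dim Z(\varphi)\le\gamma_k$. If $k=1$, then $Z(\varphi)$ is countable.*

**Proof.** Let $z\in Z(\varphi)$ and $\sigma=\varphi^+(z;\cdot)$. The convex hull of $\operatorname{epi}\sigma$ is a convex cone with $(0,1)$ in its interior. If this cone were not $\mathbb R^{k+1}$, a supporting hyperplane at the origin would give a linear minorant of $\sigma$. So it contains $(0,-1)$. By Carathéodory's theorem for cones, there are $w_0,\dots,w_k\in\mathbb R^k$ with
$$\sum_iw_i=0,\qquad\sum_i\sigma(w_i)<0.$$
By continuity of $\sigma$, we may assume that $w_1,\dots,w_k$ is a basis of rational vectors.

The numbers $\sigma(w_i)-\frac1{k+1}\sum_l\sigma(w_l)$ sum to zero, so they are the values of a linear form at the $w_i$. Approximating this form, we find a rational linear form $\ell$ with $\ell(w_i)>\sigma(w_i)$ for all $i$. For $\psi=\ell-\varphi$, there are then rational numbers $c,r>0$ such that
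$$\psi(z+tw_i)\ge\psi(z)+ct\qquad(0\le t\le r,\ \ 0\le i\le k).$$

There are only countably many choices of $(w_i),\ell,c,r$. For each choice, divide $\mathbb R^k$ into cells spanned by $rw_1,\dots,rw_k$. After an affine change of variables and a rescaling of $\psi$, it suffices to consider a set $E\subseteq[0,1)^k$ such that
$$\psi(z+tv_i)\ge\psi(z)+t\qquad(z\in E,\ \ 0\le t\le1,\ \ 0\le i\le k). \tag{16}$$
Here $\psi$ has some Lipschitz constant $L$ for the maximum norm. Fix an integer $n\ge L+1$.

Divide $[0,1)^k$ into cubes of side $1/N$, indexed by $x\in\{0,\dots,N-1\}^k$. In each cube meeting $E$, choose a point $z_x\in E$. At least a fraction $n^{-k}$ of these indices lie in one residue class modulo $n\mathbb Z^k$. Call this set of indices $S$.

If $x,x'\in S$ and $x'=x+sv_i$ with $s>0$, then $n\le s<N$ and $|z_{x'}-z_x-sv_i/N|_\infty\le1/N$. By (16),
$$N\psi(z_{x'})\ge N\psi(z_x)+s-L\ge N\psi(z_x)+1.$$
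Hence $\tau(x)=\lfloor N\psi(z_x)\rfloor$ is increasing on $S$. Its values differ by at most $LN+1$, so subtracting its minimum produces an array of order $(n+1)N$.

Thus $E$ meets at most $n^ka_k((n+1)N)$ of the cubes, and its upper box dimension is at most $\gamma_k$. For $k=1$ this number of cubes is bounded, so $E$ is finite. $\square$

We can now state the alternative theorem. By Proposition 2.1, the cones $T(\hat A;y)$ and $T^\flat(\hat A;y)$ satisfy the premise of (1) at every $y\in W(A)$. Let $\mathcal N(A)$ be the set of $y\in W(A)$ for which no $p\in P^*\setminus\{0\}$ is nonnegative on $T(\hat A;y)$. Define $\mathcal N^\flat(A)$ in the same way with $T^\flat(\hat A;y)$.

**Theorem 3.3** *For every set $A\subseteq\mathbb R^m$:*

(a) *$\mathcal H^{m-1}(\mathcal N(A))=0$;*

(b) *$\dim\mathcal N^\flat(A)\le\gamma_{m-1}$, and $\mathcal N^\flat(A)$ is countable if $m=2$.*

**Proof.** We may assume that $W(A)\ne\emptyset$. Let $\varphi$ be as in Proposition 2.1, and let $y=(z,\varphi(z))\in W(A)$. Both tangent cones at $y$ contain $P$, so a functional that is nonnegative on either of them belongs to $P^*$.

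If $\varphi$ is differentiable at $z$, the functional $(v,t)\mapsto t-\varphi'(z)v$ is nonnegative on $T(\hat A;y)$. Rademacher's theorem and the Lipschitz continuity of $z\mapsto(z,\varphi(z))$ give (a).

Every $(v,t)\in T^\flat(\hat A;y)$ satisfies $t\ge\varphi^+(z;v)$. If $\ell$ is a linear minorant of $\varphi^+(z;\cdot)$, then $(v,t)\mapsto t-\ell(v)$ is nonnegative on $T^\flat(\hat A;y)$. Thus $\mathcal N^\flat(A)$ lies on the graph of $\varphi$ over $Z(\varphi)$, and Theorem 3.2 gives (b). $\square$

Let $X$ be a normed space, $K\subseteq X$ and $F:X\to\mathbb R^m$. Consider the local weakly efficient solutions $\bar x$ at which $F$ is Hadamard directionally differentiable. The *gap set* $\mathcal G(K,F)$ consists of the values $F(\bar x)$ at those solutions where (2) fails. Replacing $T$ by $T^\flat$ in (2) defines $\mathcal G^\flat(K,F)$.

**Theorem 3.4** *Let $X$ be separable, and let $K$ and $F$ be arbitrary. Then*
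$$\mathcal H^{m-1}\big(\mathcal G(K,F)\big)=0,\qquad\dim\mathcal G^\flat(K,F)\le\gamma_{m-1},$$
*and $\mathcal G^\flat(K,F)$ is countable if $m=2$. If $K$ is derivable, the last two assertions hold for $\mathcal G(K,F)$.*

**Proof.** Let $(O_n)$ be a countable base of $X$, and put $A_n=F(K\cap O_n)$. If $\bar x$ is a local weakly efficient solution, then $\bar x\in O_n$ and $F(\bar x)\in W(A_n)$ for some $n$.

By the definition of the Hadamard derivative, $dF(\bar x;\cdot)$ maps $T(K;\bar x)$ into $T(\hat A_n;F(\bar x))$. Likewise it maps $T^\flat(K;\bar x)$ into $T^\flat(\hat A_n;F(\bar x))$. Hence
$$\mathcal G(K,F)\subseteq\bigcup_n\mathcal N(A_n),\qquad\mathcal G^\flat(K,F)\subseteq\bigcup_n\mathcal N^\flat(A_n),$$
and Theorem 3.3 applies. $\square$

## 4 Optimality of the bounds and the two-dimensional case

In this section $P$ is pointed. We take the last coordinate on $\mathbb R^m$ to be a functional in $\operatorname{int}P^*$, keeping $e=(0,1)\in\operatorname{int}P$. Then, for some $\omega>0$,
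$$P\subseteq\{(z,t):t\ge\omega|z|_\infty\}. \tag{17}$$
We first turn an array into a self-similar set of efficient values.

Let $(S,\tau)$ be a nonempty array of order $N$, and put
$$\rho=\frac1{5N},\qquad\delta=\frac\omega{8N},\qquad c=\frac\delta{8N},\qquad w_i=(v_i,-c)\quad(0\le i\le k).$$
Choose $\Lambda$ so large that $d_x=(x,-\delta\tau(x)-\Lambda)$ belongs to $-P$ for every $x\in S$. Define
$$E=\Big\{\sum_{j\ge0}\rho^jd_{x_j}:x_j\in S\Big\},\qquad R=\bigcup_{i=0}^k\mathbb R_+w_i.$$

**Proposition 4.1** *We have $\dim E=\log|S|/\log(5N)$ and $E\subseteq W(E+R)$. No $p\in P^*\setminus\{0\}$ is nonnegative on $R$.*

**Proof.** The last assertion follows from $\sum_iw_i=-mc\,e\in-\operatorname{int}P$.

Let $y,y'\in E$ have expansions with distinct first digits $x,x'$, and write $y'-y=(z,t)$. Since $N\rho/(1-\rho)\le1/4$,
$$|z-(x'-x)|_\infty\le\frac14,\qquad\big|t+\delta(\tau(x')-\tau(x))\big|\le\frac\delta4. \tag{18}$$
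In particular, the sets $d_x+\rho E$ are disjoint, which gives the dimension of $E$. Also $|z|_\infty\le N$ and $|t|\le\delta N$.

It remains to show that $y'-y-sw_i\notin\operatorname{int}P$ for all $y,y'\in E$, all $s\ge0$ and all $i$. For $y=y'$ this follows from (17) and $c<\omega$. Otherwise, after cancelling common initial digits and rescaling, we are in the situation of (18).

If $y'-y-sw_i\in P$, then
$$\omega|z-sv_i|_\infty\le t+cs. \tag{19}$$
This implies $\omega(s-N)\le\delta N+cs$. As $\delta\le\omega$ and $c\le\omega/2$, we get $s\le4N$, and hence $cs\le\delta/2$.

The right side of (19) is now less than $\omega/4$. Together with (18), this gives $|x'-x-sv_i|_\infty<1/2$. Since $x'-x$ is a nonzero integer vector and $s\ge0$, it must be a positive multiple of $v_i$.

It follows that $\tau(x')\ge\tau(x)+1$, so $t\le-3\delta/4$ by (18). Then $t+cs<0$, contradicting (19). $\square$

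The set $E$ can be realized by a smooth objective on a fixed union of polyhedral cones. The construction uses nested cutoff functions, in the manner of Whitney's example [20].

**Theorem 4.2** *Let $P$ be pointed, let $q\ge1$ be an integer, and put $d=qk+1$. Consider the derivable set*
$$K=\mathbb R^d\times\{s\in\mathbb R^m_+:s_is_j=0\ \text{ for }i\ne j\}.$$
*There is a $C^q$ mapping $F:\mathbb R^d\times\mathbb R^m\to\mathbb R^m$ with $\dim\mathcal G(K,F)=\gamma_{m-1}$.*

**Proof.** Start with one nonempty array of order $N$, and put $n=\lceil|S|^{1/d}\rceil$ and $r=1/(3n)$. Since $n\le2N^{k/d}$ and $d>qk$, we have $\rho<r^q$ for large $N$. Assume that $N$ is this large.

Divide $Q=[0,1]^d$ into $n^d$ equal cubes, and assign distinct cubes to the points $x\in S$. Let $Q_x$ be the closed cube of side $r$ concentric with the cube assigned to $x$, and let $\phi_x:Q\to Q_x$ be the homothety of ratio $r$. Choose a smooth function $\chi_x:\mathbb R^d\to[0,1]$ that equals $1$ on $Q_x$ and is supported in the interior of the assigned cube. Define
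$$\Phi(\zeta)=\sum_{j\ge0}\rho^j\sum_{x_0,\dots,x_j\in S}\chi_{x_j}\big((\phi_{x_0}\circ\dots\circ\phi_{x_{j-1}})^{-1}(\zeta)\big)\,d_{x_j}.$$
For fixed $j$, the terms of the inner sum have disjoint supports. The $C^q$ norm of the $j$-th term of the series is therefore $O((\rho/r^q)^j)$, and $\Phi$ is of class $C^q$.

If $\zeta$ lies in all the nested cubes determined by a sequence $(x_j)$, then $\Phi(\zeta)=\sum_j\rho^jd_{x_j}$. Thus $E\subseteq\Phi(Q)$. At every other point, $\Phi(\zeta)$ has the form
$$\sum_{l<j}\rho^ld_{x_l}+\theta\rho^jd_{x_j},\qquad0\le\theta\le1.$$
Since every $d_x$ lies in $-P$, it follows that $\Phi(\mathbb R^d)\subseteq E+P$.

Put $F_N(\zeta,s)=\Phi(\zeta)+\sum_{i=0}^ks_iw_i$. Then $F_N(K)\subseteq E+R+P$. By Proposition 4.1, each point $(\zeta,0)$ with $\Phi(\zeta)\in E$ is weakly efficient. At such a point, the image of the contingent cone under the derivative of $F_N$ contains $R$, so (2) fails. Hence $E\subseteq\mathcal G(K,F_N)$.

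Finally, choose arrays of orders $N_l\to\infty$ whose exponents $\log|S_l|/\log N_l$ tend to $\gamma_k$. Translate the corresponding mappings in the variable $\zeta$ so that their cubes $Q$ are at mutual distance at least $2$. Join them using smooth cutoffs with disjoint, locally finite supports, each equal to $1$ near its cube.

The resulting mapping $F$ is of class $C^q$. Local weak efficiency and the failure of (2) are both local properties. Therefore
$$\dim\mathcal G(K,F)\ge\sup_l\frac{\log|S_l|}{\log(5N_l)}\ge\gamma_k.$$
Theorem 3.4 gives the reverse inequality. $\square$

Proposition 4.1 also shows that $E\subseteq\mathcal N^\flat(E+R)$. Hence $\gamma_k$ cannot be lowered in Theorem 3.3, nor in Theorem 3.2, from which that bound was deduced.

We obtain a counterpart of the characterization of dimension two in [8, Theorem 4.2].

**Corollary 4.3** *Let $P\subseteq\mathbb R^m$ be pointed, with $m\ge2$. The following assertions are equivalent:*

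(a) *$\mathcal G(K,F)$ is countable for every closed derivable set $K$ in a finite-dimensional space and every $C^1$ mapping $F$;*

(b) *$\dim\mathcal G(K,F)\le m-2$ for all such $K$ and $F$;*

(c) *$m=2$.*

**Proof.** Theorem 3.4 shows that (c) implies (a), and (a) clearly implies (b). If $m\ge3$, then $\gamma_{m-1}>m-2$ by Proposition 2.3, so Theorem 4.2 contradicts (b). $\square$

The next example shows that derivability is needed for the dimension bound on $\mathcal G(K,F)$.

**Example 4.4** Let $C\subseteq[0,1]$ consist of the numbers having a binary expansion with zeros in positions $j^2$ and $j^2+1$ for every $j\ge2$. These positions have density zero, so $\dim C=1$. The prescribed zeros also give
$$\limsup_{a'\to a}\frac{\operatorname{dist}(a',C)}{|a'-a|}>0\qquad\forall\,a\in C. \tag{20}$$

Let $F$ be the identity and let $K=\{(z,t):t\ge-\omega\operatorname{dist}(z_1,C)\}$. By (17), every point $y=(z,0)$ with $z_1\in C$ is weakly efficient. The cone $T(K;y)$ contains the half-space $\{t\ge0\}$, and by (20) it also contains a vector with $t<0$. Thus (2) fails at $y$, and $\dim\mathcal G(K,F)=m-1$.

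## 5 Two applications

### 5.1 One multiplier for conditions of all orders

Let $X$ be a separable normed space, let $K\subseteq X$, and let $f_0,\dots,f_k:X\to\mathbb R$ be arbitrary. For $u\in\mathbb R^k$, consider the problem
$$\text{minimize }f_0(x)\quad\text{subject to}\quad x\in K,\quad f_i(x)\le u_i\quad(1\le i\le k). \tag{21}$$

Let $\bar x$ be a local solution, and put $u_0=f_0(\bar x)$. Call $w\in\mathbb R^{k+1}$ a *variation* at $\bar x$ if there are $r>0$ and points $x(t)\in K$, $t>0$, such that $x(t)\to\bar x$ and
$$f_i(x(t))\le u_i+t^rw_i+o(t^r)\qquad(0\le i\le k)$$
as $t\downarrow0$. The order $r$ may depend on $w$.

Variations cannot in general be added, a familiar difficulty in control theory [3]. Even for smooth programs satisfying the Mangasarian–Fromovitz condition, the multiplier in the second-order necessary condition may have to depend on the critical direction [1]. Such dependence is confined to a small set of right-hand sides.

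**Theorem 5.1** *There is a set $\mathcal U\subseteq\mathbb R^k$ with $\dim\mathcal U\le\gamma_k<k$ and the following property. If $u\notin\mathcal U$ and $\bar x$ is a local solution of (21), then some $\lambda\in\mathbb R^{k+1}_+\setminus\{0\}$ satisfies*
$$\langle\lambda,w\rangle\ge0\quad\text{for every variation }w\text{ at }\bar x,$$
*and $\lambda_i=0$ for every inactive constraint.*

*If moreover $\bar x\in\operatorname{int}K$ and the $f_i$ are twice Fréchet differentiable at $\bar x$, then*
$$\sum_i\lambda_if_i'(\bar x)=0,\qquad\sum_i\lambda_if_i''(\bar x)(v,v)\ge0$$
*for every $v$ such that $f_0'(\bar x)v\le0$ and $f_i'(\bar x)v\le0$ for all active constraints.*

**Proof.** Take $P=\mathbb R^{k+1}_+$ and $F=(f_0,\dots,f_k)$, and let $O_n$ and $A_n$ be as in the proof of Theorem 3.4. Let $\mathcal U$ be the projection of $\bigcup_n\mathcal N^\flat(A_n)$ onto the last $k$ coordinates. By Theorem 3.3, $\dim\mathcal U\le\gamma_k$.

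Local optimality gives an index $n$ with $\bar x\in O_n$ and $y=(u_0,u)\in W(A_n)$. Every variation belongs to $T^\flat(\hat A_n;y)$, as one sees by using $t^r$ as the parameter. If $u\notin\mathcal U$, then $y\notin\mathcal N^\flat(A_n)$, which provides $\lambda$.

If constraint $i$ is inactive, the constant curve shows that the negative of the $i$-th coordinate vector is a variation. Hence $\lambda_i=0$.

For the last assertion, take $x(t)=\bar x+tv$. With $r=1$, the vector $F'(\bar x)v$ is a variation for every $v\in X$, which gives the equality. With $r=2$, the vector $\frac12F''(\bar x)(v,v)$ is a variation for every $v$ as in the statement, which gives the inequality. $\square$

These are Fritz John multipliers. Under the Mangasarian–Fromovitz condition, the first-order equality forces $\lambda_0>0$.

### 5.2 Marginal prices for nonconvex production sets

Let $Y_1,\dots,Y_J\subseteq\mathbb R^m$ be production sets, and let $Y=Y_1+\dots+Y_J$. An aggregate production $y\in Y$ is *weakly efficient* if $(Y-y)\cap\operatorname{int}\mathbb R^m_+=\emptyset$.

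One seeks a common price at which no firm can increase its profit to first order. Guesnerie [12] obtains such prices under convexity assumptions on the approximating cones. General versions of the second welfare theorem use Clarke normals [13], or limiting normals or approximate prices [14]. Outside a small set of aggregate productions, the tangent cones themselves suffice.

**Theorem 5.2** *Let $Y_1,\dots,Y_J$ be arbitrary. For every weakly efficient $y$ outside a set of dimension at most $\gamma_{m-1}$, there is $p\in\mathbb R^m_+\setminus\{0\}$ such that*
$$\langle p,w\rangle\le0\qquad\forall\,w\in T^\flat(Y_j;y_j),\quad j=1,\dots,J,$$
*for every decomposition $y=\sum_jy_j$ with $y_j\in Y_j$. Outside a set of $\mathcal H^{m-1}$-measure zero, the same holds with the contingent cones $T(Y_j;y_j)$.*

**Proof.** For every such decomposition we have $Y_j-y_j\subseteq Y-y$. Hence $T^\flat(Y_j;y_j)\subseteq T^\flat(Y;y)$ and $T(Y_j;y_j)\subseteq T(Y;y)$. Apply Theorem 3.3 with $A=-Y$ and $P=\mathbb R^m_+$. $\square$

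## References

[1] Anitescu M. (2000), Degenerate nonlinear programming with a quadratic growth condition, *SIAM J. on Optimization*, 10, 1116–1135.

[2] Behrend F.A. (1946), On sets of integers which contain no three terms in arithmetical progression, *Proc. of the National Academy of Sciences USA*, 32, 331–332.

[3] Bianchini R.M. and Kawski M. (2003), Needle variations that cannot be summed, *SIAM J. on Control and Optimization*, 42, 218–238.

[4] Clarke F.H. (1976), A new approach to Lagrange multipliers, *Mathematics of Operations Research*, 1, 165–174.

[5] Cover T.M. and Thomas J.A. (2006), Elements of Information Theory, 2nd edition, Wiley.

[6] Drusvyatskiy D., Ioffe A.D. and Lewis A.S. (2016), Generic minimizing behavior in semialgebraic optimization, *SIAM J. on Optimization*, 26, 513–534.

[7] Falconer K. (2003), Fractal Geometry: Mathematical Foundations and Applications, 2nd edition, Wiley.

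[8] Flores-Bazán F., Hadjisavvas N. and Vera C. (2007), An optimal alternative theorem and applications to mathematical programming, *J. of Global Optimization*, 37, 229–243.

[9] Furstenberg H. and Katznelson Y. (1978), An ergodic Szemerédi theorem for commuting transformations, *J. d'Analyse Mathématique*, 34, 275–291.

[10] Gowers W.T., Green B., Manners F. and Tao T. (2025), On a conjecture of Marton, *Annals of Mathematics*, 201, 515–549.

[11] Gowers W.T. and Long J. (2021), The length of an $s$-increasing sequence of $r$-tuples, *Combinatorics, Probability and Computing*, 30, 686–721.

[12] Guesnerie R. (1975), Pareto optimality in non-convex economies, *Econometrica*, 43, 1–29.

[13] Khan M.A. and Vohra R. (1987), An extension of the second welfare theorem to economies with nonconvexities and public goods, *Quarterly J. of Economics*, 102, 223–241.

[14] Mordukhovich B.S. (2006), Variational Analysis and Generalized Differentiation II: Applications, Springer.

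[15] Preiss D. and Zajíček L. (2001), Directional derivatives of Lipschitz functions, *Israel J. of Mathematics*, 125, 1–27.

[16] Rockafellar R.T. (1983), Marginal values and second-order necessary conditions for optimality, *Mathematical Programming*, 26, 245–286.

[17] Saks S. (1937), Theory of the Integral, 2nd edition, Monografie Matematyczne, Warsaw.

[18] Spingarn J.E. and Rockafellar R.T. (1979), The generic nature of optimality conditions in nonlinear programming, *Mathematics of Operations Research*, 4, 425–430.

[19] Wang S.Y. and Yang F.M. (1991), A gap between multiobjective optimization and scalar optimization, *J. of Optimization Theory and Applications*, 68, 389–391.

[20] Whitney H. (1935), A function not constant on a connected set of critical points, *Duke Mathematical J.*, 1, 514–517.

[21] Young G.C. (1914), A note on derivates and differential coefficients, *Acta Mathematica*, 37, 141–154.
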